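# Consensus seeking gradient descent flows on ovals: perpetual rotation and convergence for almost all weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed analytic manifold, every trajectory of the consensus seeking gradient descent flow has a limit. We ask whether analyticity is needed when the manifold is a plane curve, as in the Kuramoto model. We construct smooth convex curves, arbitrarily close to the circle, on which six agents in a network of eleven go around the curve infinitely many times, for an open set of initial conditions. A ring with equal weights can fail to converge on curves arbitrarily close to the circle if and only if its length is divisible by four. However, generic weights can replace analyticity. For almost all weights, the distances between neighbours converge on any given smooth closed manifold. On a plane curve that contains no circular arc centred on the curve, so does every trajectory.

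*Keywords:* consensus, Kuramoto model, gradient flows, limit sets, genericity.

## 1 Introduction

A consensus seeking system (CSS) moves agents on an embedded manifold by gradient descent of the weighted sum of squared distances between neighbours. On the unit circle it is the homogeneous Kuramoto model. Markdahl (2021) studied which pathologies of general gradient flows occur in a CSS. He showed that every trajectory converges on a closed analytic manifold, and remarked that the Mexican hat function yields a hypersurface on which this fails.

A surface carries a free function of two variables, so a planar counterexample can be copied into it (Remark 8). A plane curve carries only one function of one variable, and all agents share it. Does the pathology survive on curves, and if so, what can replace analyticity? This paper gives three answers.

(i) A ring of $N$ agents with unit weights converges on all smooth curves near the circle if and only if $4\nmid N$.

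(ii) Nonconvergence can occur for an open set of initial conditions, with agents that lap a convex curve forever.

(iii) Fix a connected graph and a smooth closed plane curve with no circular arc centred on the curve. For almost all weights, the system converges from *every* initial condition. This is false for surfaces and for curves in $\mathbb R^4$.

Throughout, convergence means convergence to some equilibrium, which need not be a consensus.

### 1.1 Literature review

Bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984). Smooth planar counterexamples are given by Palis and de Melo (1982) and Absil et al. (2005). Poláčik and Rybakowski (1996) realize such an example on an invariant manifold of a heat equation. We borrow their strategy of working on a two-dimensional invariant manifold. Their nonlinearity, however, is a free function of both position and state.

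Some systems of scalar agents converge without analyticity. Examples are tridiagonal cooperative systems (Smillie, 1984) and the finite-dimensional nonlocal flows of Park and Pego (2023), whose proof also uses Sard's theorem. A CSS on a curve is in general of neither type.

For the Kuramoto model, Chen et al. (2022) show by algebraic methods that generic weights and frequencies give nonsingular equilibria. Special networks have tori of equilibria. Sclosa (2022) lists those of the 4-cycle and obtains stable families by joining rings through sets of agents that sum to zero. Our examples start from tori of these kinds. We know of no earlier nonconvergent CSS on a curve, and of no convergence theorem for generic weights on nonanalytic curves.

## 2 Preliminaries

### 2.1 Ovals

Smooth means $C^\infty$. Manifolds are embedded, and closed means compact without boundary. We identify $\mathbb R^2$ with $\mathbb C$. A *deformation of the circle* is a family
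$$\mathcal M_\eta=\{r_\eta(\theta)\mathrm e^{\mathrm i\theta}\},$$
where $r$ is smooth in $(\theta,\eta)$, $2\pi$-periodic in $\theta$, and $r_0\equiv1$. As $\eta\to0$ these curves tend to the circle in $C^\infty$. For small $\eta$ they are *ovals*, that is, they have positive curvature.

### 2.2 Gradient descent flows

Consider the gradient descent flow of a smooth function $V$ on a closed Riemannian manifold. The limit set of a trajectory is compact and connected, and consists of critical points. We call a compact connected set with more than one point a *continuum*. Every point of a continuum lies in arbitrarily small subcontinua (Nadler, 1992, Ch. 5).

The following criterion is known; compare Hale and Raugel (1992).

**Proposition 1.** *If the limit set of a trajectory contains a point where the Hessian of $V$ has corank at most one, then the trajectory converges.*

*Proof.* A nondegenerate critical point is isolated, so assume corank one. By the splitting lemma, $V=g(\tau)+q(y)$ in local coordinates, with $\tau\in\mathbb R$ and $q$ a nondegenerate quadratic form. If the limit set is a continuum, it contains an interval of the $\tau$-axis, on which $g$ is constant. Near an interior point $p$ of this interval, $|V-V(p)|^{1/2}\le C\|\operatorname{grad}V\|$. By Łojasiewicz's length estimate, this inequality near a limit point forces convergence to that point, a contradiction. ■

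### 2.3 Consensus seeking systems

Let $\mathcal M\subset\mathbb R^m$ be a smooth closed manifold. Consider a connected graph on $\{1,\dots,N\}$ with edge set $\mathcal E$ and weights $a\in(0,\infty)^{\mathcal E}$. The disagreement function is
$$V=\sum_{e\in\mathcal E}a_e\ell_e,\qquad \ell_{\{i,j\}}=\tfrac12\|x_i-x_j\|^2 .$$
The CSS is its gradient descent flow on $\mathcal M^N$,
$$\dot x_i=\mathbf P_{x_i}\sum_{j:\{i,j\}\in\mathcal E}a_{ij}(x_j-x_i),\tag{1}$$
where $\mathbf P_x$ is the orthogonal projection onto $T_x\mathcal M$. On $\mathcal M_\eta$, in angles lifted to $\mathbb R$, it reads
$$\bigl(r_\eta(\theta_i)^2+r_\eta'(\theta_i)^2\bigr)\dot\theta_i=-\partial V/\partial\theta_i.\tag{2}$$

Both examples reduce (2) to two dimensions. Let $B$ be an integer $N\times2$ matrix of rank two, and write
$$\theta=\theta^0+B\xi+y,\qquad \xi\in\mathbb R^2,\quad y\perp\operatorname{range}B.$$
Let $D$ be a compact rectangle or all of $\mathbb R^2$. Assume that, for $\eta=0$ and $\xi$ in a neighbourhood of $D$, the point $(\xi,0)$ is critical and $V_{yy}(\xi,0)$ is invertible.

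For small $\eta$, the equation $V_y=0$ then has a unique solution $y^*(\xi)$ in a small ball independent of $\eta$. In that ball, $\|V_y\|\ge c\|y-y^*\|$. Define the *reduced function*
$$f(\xi)=V(\xi,y^*(\xi)),\qquad\text{so that}\qquad \nabla f=V_\xi(\xi,y^*).$$

**Lemma 2.** *For small $\eta>0$, the vector field (2) is tangent to a $C^1$ graph $\mathcal S_\eta$ over $D$, on which*
$$\|B^\top B\dot\xi+\nabla f\|\le C\eta\|\nabla f\|,\qquad \|y-y^*\|\le C\eta\|\dot\xi\|.\tag{3}$$
*If $D=\mathbb R^2$ and $V_{yy}$ is positive definite, then a neighbourhood of $\mathcal S_\eta$ has a continuous retraction onto $\mathcal S_\eta$ such that the distance between the trajectories of a point and of its image tends to zero.*

*Proof.* A normally hyperbolic manifold of equilibria persists, near any compact subset, as a $C^2$ family of locally invariant manifolds. If it is closed and attracting, then a neighbourhood of the perturbed manifold is continuously fibred by the stable manifolds of its points (Fenichel, 1979; Hirsch et al., 1977). The case $D=\mathbb R^2$ is the lift of a closed torus. This gives the retraction and a graph $y=h_\eta(\xi)$ with $\|h_\eta\|_{C^1}=O(\eta)$.

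On the graph, $\|\dot y\|=O(\eta)\|\dot\xi\|$, so (2) gives $B\dot\xi+\nabla V=O(\eta)\|\dot\xi\|$. Projecting onto the $y$-space shows that $V_y$, and hence $y-y^*$, is $O(\eta)\|\dot\xi\|$. Applying $B^\top$ instead, and using $V_\xi=\nabla f+O(\|y-y^*\|)$, gives $B^\top B\dot\xi+\nabla f=O(\eta)\|\dot\xi\|$. This implies (3). ■

In particular, $\dot f\le-c\|\nabla f\|^2$ and $\|\dot\xi\|\le C\|\nabla f\|$ on $\mathcal S_\eta$, with constants independent of $\eta$. The equilibria on $\mathcal S_\eta$ are the points where $\nabla f=0$.

## 3 Main results

We give two examples, each followed by conditions that exclude it. Example 3 is a nonconvergent ring of four agents, and Theorem 4 determines which rings admit this behaviour. Example 5 exhibits perpetual rotation from an open set of initial conditions. Theorems 6 and 7 show that both phenomena require exceptional weights.

### 3.1 Oscillation on an oval

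**Example 3.** *Take the 4-cycle with unit weights. There is a deformation of the circle such that, for every small $\eta>0$, some trajectory on $\mathcal M_\eta$ does not converge.*

The mechanism resembles a clock escapement. Agents 1 and 3 pass infinitely many barriers, and each barrier is lowered by a swing of agents 2 and 4.

*The curve.* Let $\xi=(s,\alpha)$ and $\theta=(s,s+\alpha,s+\pi,s-\alpha)+y$, so that $B^\top B=\operatorname{diag}(4,2)$. On the circle, the points with $y=0$ are critical, with $V=4$ and Hessian
$$v\mapsto2\cos\alpha\,(v_1-v_3)(v_1+v_3-v_2-v_4).$$
Its kernel is the range of $B$ when $\cos\alpha\neq0$. Put $p=12\cos\alpha-6$ for $\alpha\in(0,\pi/2)$. Lemma 2 applies on $D=\{|s|\le1/20,\ |p|\le4\}$.

For $s>0$, put $\beta=1/s$ and
$$G(s)=\int_\beta^\infty\mathrm e^{-\tau}(2000\sin^2\tau-1)\,d\tau,\qquad H(s)=\mathrm e^{-\beta}(\cos\beta+2\sin\beta).$$
Extended by zero to $s\le0$, these functions are smooth. Let $u_1=(G-18H)/4$ and $u_3=(G+6H)/4$. For $|s|\le1/10$, set
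$$r_\eta(s)=1+\eta u_1(s),\qquad r_\eta(\pi+s)=1+\eta u_3(s).$$
Cut off smoothly so that $r_\eta=1$ at angular distance at least $1/5$ from $0$ and $\pi$. Agents 2 and 4 then lie on the unit circle.

*The reduced function.* We have $V=V^0+\eta W+\eta^2(u_1^2+u_3^2)$. Here $V^0$ is the disagreement on the circle, $u_1$ and $u_3$ are evaluated at $\theta_1$ and $\theta_3-\pi$, and
$$W=\sum_{j=1,3}\bigl(2-\cos(\theta_2-\theta_j)-\cos(\theta_4-\theta_j)\bigr)u_j .$$
At $y=0$ this gives $W=G+pH$.

Put $\mu=\beta^4\mathrm e^{-\beta}$. Since $V_y(\xi,0)=O(\eta\mu)$, we have $y^*=O(\eta\mu)$. For $y$ of this size, $u_1,u_3$ and their first two derivatives are $O(\mu)$. Also, $V^0-4$ and $V^0_\xi$ are $O(\|y\|^2)$. Hence $f-4-\eta(G+pH)$ and its gradient are $O(\eta^2\mu^2)$. With $E=\eta\mathrm e^{-\beta}$, this yields
$$f-4=O(E),\qquad f_s=-\beta^2E\,(P+O(\eta)),\qquad f_\alpha=-12\sin\alpha\,E\,(Q+O(\eta)),$$
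where
$$P=1-2000\sin^2\beta+p(\cos\beta-3\sin\beta),\qquad Q=\cos\beta+2\sin\beta .$$

Work in the region $|p|\le3$, $\beta\ge\beta_0$, where $\beta_0\in\pi/2+\pi\mathbb N$ is large. If $|\sin\beta|\ge1/10$, then $P<-1$. Otherwise, with $\sigma=\operatorname{sign}\cos\beta$, we have $\sigma Q\ge3/4$ and $\sigma(\cos\beta-3\sin\beta)\ge2/3$. Together with (3), these bounds give the following facts on $\mathcal S_\eta$.

- (a) If $|P|\ge1/3$, then $\|\nabla f\|\ge\beta^2E/4$ and $\dot\beta$ has the sign of $-P$.
- (b) Everywhere $P<-1$ or $|Q|\ge3/4$, so there are no equilibria with $s>0$.
- (c) If $|p|\ge2$, then $P\le-1/3$ or $Q\operatorname{sign}p\ge3/4$.
- (d) On the lines $\beta=\pi/2+k\pi$ we have $\dot\beta>0$. On the lines $\beta=k\pi$ we have $\dot\beta<0$ unless $(-1)^kp<-1/2$.

*The trajectory.* Start on $\mathcal S_\eta$ at $\beta=\beta_0$, $p=0$. As long as $|p|\le3$, fact (d) keeps $\beta\ge\beta_0$. Moreover $s$ stays positive, because the points with $s=0$ are equilibria.

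Suppose that $|p|$ reaches 3. Take a time interval during which it rises from 2 to 3 within $[2,3]$. The sign of $p$ is fixed there, so by (d), $\beta$ stays within $2\pi$ of its initial value. Hence $E$ is comparable to its initial value $E_1$, and $f$ drops by at most $CE_1$.

Let $L=\min(\beta_0^2,1/\eta)$. We claim that $\|\nabla f\|\ge cLE_1$ whenever $|p|$ is increasing in this interval. In the first case of (c), this follows from (a). In the second case, $|f_\alpha|\ge cE$ and $-f_\alpha$ points towards decreasing $|p|$. The error $C\eta\|\nabla f\|$ in (3) must then exceed $|f_\alpha|$, which proves the claim. Since $-\dot f\ge c\|\nabla f\||\dot p|$ at all times, $f$ drops by at least $cLE_1$. The constants do not depend on $\beta_0$ or $\eta$, so this is a contradiction for large $L$.

Thus $|p|<3$ forever. The limit set consists of equilibria, so (b) gives $\beta\to\infty$. By (d), $(-1)^kp<-1/2$ when $\beta$ first reaches $k\pi$. Hence $p$ has no limit. ◆

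### 3.2 Convergence on rings

**Theorem 4.** *Consider the cycle graph on $N\ge3$ agents with unit weights. If $4\nmid N$, there is $\delta>0$ such that all trajectories converge on every smooth curve $\{r(\theta)\mathrm e^{\mathrm i\theta}\}$ with $\|r-1\|_{C^2}<\delta$. If $4\mid N$, there are nonconvergent trajectories on ovals arbitrarily $C^\infty$-close to the circle.*

*Proof.* If $4\mid N$, repeat the trajectory of Example 3 with period four around the ring.

Let $4\nmid N$. At an equilibrium on the circle, the differences $\phi_i=\theta_{i+1}-\theta_i$ have a common sine. Hence $\cos\phi_i=\pm c$ for some $c\ge0$. If $c=0$, all $\phi_i$ equal $\pi/2$ or all equal $-\pi/2$ modulo $2\pi$. This contradicts $\sum\phi_i\in2\pi\mathbb Z$.

For $v$ in the kernel of the Hessian, $J=(v_{i+1}-v_i)\cos\phi_i$ is independent of $i$, and so $J\sum1/\cos\phi_i=0$. If $J\ne0$, half of the $\phi_i$ equal some $\phi$ and half equal $\pi-\phi$. Their sum is then $N\pi/2$, again a contradiction. Thus $J=0$ and $v$ is constant.

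The Hessian therefore has corank one at every equilibrium on the circle. By compactness, it has corank at most one at every equilibrium after a $C^2$-small perturbation. Proposition 1 applies. ■

### 3.3 Perpetual rotation on an oval

The trajectory of Example 3 approaches a set of saddles. The next example has an open basin.

**Example 5.** *There are a connected weighted graph on eleven agents and a deformation of the circle with the following property. For every small $\eta>0$ and all initial conditions in a nonempty open subset of $\mathcal M_\eta^{11}$, five agents converge to a regular pentagon, while the angles of the other six tend to $+\infty$.*

The five agents come to rest while their deviation from a regular pentagon keeps turning. The other six form a hexagon that follows this deviation like a compass needle. The driving force tends to zero, so the hexagon must be able to cross the deformed parts of the curve at no cost. Step 2 arranges this.

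*The network.* Take a cycle of agents $x_j$, $j\in\mathbb Z_5$, and a cycle of agents $z_k$, $k\in\mathbb Z_6$, both with unit weights. Join $x_j$ to $z_k$ with weight $bm_{jk}$, where $b>0$ is small and
$$m_{jk}=1+\cos(4\pi j/5)\cos(2\pi k/3)>0 .$$
These numbers satisfy
$$\sum_km_{jk}=6,\qquad\sum_jm_{jk}=5,\qquad m_{j,k+3}=m_{jk},\qquad\sum_jm_{jk}\mathrm e^{2\pi\mathrm ij/5}=0 .$$
With $X_k=\sum_jm_{jk}x_j$, it follows that
$$V=V_5(x)+V_6(z)-b\sum_{k=0}^2\langle X_k,z_k+z_{k+3}\rangle,\tag{4}$$
where
$$V_5=\tfrac12\sum_j|x_{j+1}-x_j|^2+3b\sum_j|x_j|^2,\qquad V_6=\tfrac12\sum_k|z_{k+1}-z_k|^2+\tfrac52b\sum_k|z_k|^2 .$$
At regular polygons on the unit circle, the Euclidean gradients are $\nabla_jV_5=\lambda x_j$ and $\nabla_kV_6=(1+5b)z_k$, with $\lambda=2-2\cos(2\pi/5)+6b$. Both factors in each coupling term of (4) vanish there.

Write the angles of $x_j$ and $z_k$ as
$$\theta_j=s+2\pi j/5+u_j,\qquad\varphi_k=\alpha+\pi k/3+w_k,\qquad\sum u_j=\sum w_k=0.$$
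Take $\xi=(s,\alpha)$ and $y=(u,w)$, so that $B^\top B=\operatorname{diag}(5,6)$. On the circle, the points with $y=0$ are critical, with a common value $V_*$. The quadratic part of $V$ in $y$ is $q(u,w)+O(b)\|y\|^2$, where
$$q(u,w)=\tfrac12\cos(2\pi/5)\sum_j(u_{j+1}-u_j)^2+\tfrac14\sum_k(w_{k+1}-w_k)^2 .$$
For small $b$ it is positive definite, so all of Lemma 2 applies with $D=\mathbb R^2$.

*Step 1: arcs for the pentagon.* For $s>0$, let $\beta=1/s$, $\rho(s)=\mathrm e^{-\beta/4}$ and $c_j=\cos(\beta+4\pi j/5)$. Extend $\rho$ and $\rho c_j$ by zero to $s\le0$. Prescribe the angles
$$\Theta_j(s)=s+2\pi j/5+\eta\rho c_j .$$
Determine radii $R_j(s)$ for $|s|\le1$ from
$$R_j'=-R_j\Theta_j'\,\frac{\langle\nabla_jV_5,\mathrm i\mathrm e^{\mathrm i\Theta_j}\rangle}{\langle\nabla_jV_5,\mathrm e^{\mathrm i\Theta_j}\rangle},\qquad R_j(0)=1,\tag{5}$$
with the gradients evaluated at $x_j=R_j\mathrm e^{\mathrm i\Theta_j}$.

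For $\eta=0$ the solution is $R_j=1$ and the denominator is $\lambda$. For small $\eta$ the solution therefore exists and is smooth in $(s,\eta)$. It equals 1 for $s\le0$. The right side of (5) is $O(\max_j|R_j-1|+\eta\rho)$, so Gronwall's inequality gives
$$R_j-1=O(\eta s\rho),\qquad R_j'=O(\eta\rho).\tag{6}$$

Since $\Theta_j'=1+O(\eta)$, the formula $\tilde r(\Theta_j(s))=R_j(s)$ defines a smooth arc near each angle $2\pi j/5$. Equation (5) says that $\nabla_jV_5$ is normal to the $j$th arc. Thus $\Theta(s)$ is a curve of critical points of $V_5$ on these arcs.

Next we add a small slope. Let $I=(-\pi/100,\pi/100)$, and let $\chi$ be a cutoff supported in $I$ and equal to 1 near 0. Put $\kappa=75b^2/128$ and $K=4\kappa/(5\lambda)$. For $\tau\in I$, set
$$r(2\pi j/5+\tau)=1+\chi(\tau)\bigl(\tilde r(2\pi j/5+\tau)-1+K\eta^2\rho(\tau)^2\bigr).\tag{7}$$
Extend with period $\pi$, and put $r=1$ elsewhere. The resulting centrally symmetric curve $\mathcal M'$ differs from the circle only over the intervals $I+n\pi/5$.

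*Step 2: free passage for the hexagon.* Fix $n$. For $\varphi\in2I+n\pi/5+\pi/3$ and $R$ near 1, put $z_1=R\mathrm e^{\mathrm i\varphi}=-z_4$. Let the other four agents slide on $\mathcal M'$ near their regular positions.

By the implicit function theorem, $V_6$ has a unique nearby critical point in these four angles. Denote its value by $\Phi(R,\varphi)$. By uniqueness and central symmetry, this point satisfies $z_{k+3}=-z_k$.

At $\eta=0$, $R=1$, we have $\Phi_R=2(1+5b)$. Setting $\Phi$ equal to the value of $V_6$ at the regular unit hexagon therefore defines $R=r(\varphi)$, smooth in $(\varphi,\eta)$. Outside $I+n\pi/5+\pi/3$, the regular unit hexagon is itself critical, so $r=1$ there. Modify $\mathcal M'$ by using this radius for each $n$. The result is the curve $\mathcal M_\eta$, which is again centrally symmetric.

Measured in units of $\pi/15$, the new arcs lie near the integers congruent to 2 modulo 3. The arcs of Step 1 and the four sliding agents lie near integers congruent to 0 or 1. The modification therefore affects neither.

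The hexagons just constructed are critical for $V_6$ on $\mathcal M_\eta^6$. Indeed, four partial derivatives vanish by construction. The other two are equal by symmetry, and their sum is $\frac d{d\varphi}\Phi(r(\varphi),\varphi)=0$.

As $\varphi$ varies, $\alpha$ covers $2I+n\pi/5$, since $\alpha=\varphi-\pi/3$ near the ends. Cyclic relabelling preserves $V_6$ and shifts $\alpha$ by $\pi/3$, so all of $2I+(\pi/15)\mathbb Z$ is covered. For the remaining $\alpha$, the regular hexagon is critical.

Hence for every $\alpha$ there is a centrally symmetric critical point $\Psi(\alpha)$ of $V_6$. It is the unique small solution of $\partial_wV_6=0$. It is therefore smooth in $\alpha$, and $O(\eta)$-close to the regular hexagon together with its derivatives.

*Step 3: the reduced function.* For $s>0$, put $\varepsilon=\eta\rho(s)$. Write $\theta=\Theta(s)+\varepsilon U$ and $\varphi=\Psi(\alpha)+\varepsilon W$, with $\sum U_j=\sum W_k=0$. We claim that
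$$\frac{V-V_*}{\varepsilon^2}=4\kappa+q(U,W)-b\sum_{j,k}m_{jk}\cos\Bigl(\frac{2\pi j}5-\alpha-\frac{\pi k}3\Bigr)(c_j+U_j)W_k+o(1).\tag{8}$$
Here $o(1)$ denotes a term that tends to zero as $(\eta,s)\to0$, together with its first derivatives in $(\beta,\alpha,U,W)$, uniformly in $\alpha$ and for bounded $(U,W)$.

Note that $\partial_\beta\varepsilon=-\varepsilon/4$ and $\partial_\beta s=-s^2$. There are three contributions to (8).

- Consider $V_5$ on the arcs $\tilde r$, and $V_6$. They are constant along their critical curves $\Theta$ and $\Psi$. Taylor's formula with integral remainder about these curves gives $q(U,W)+o(1)$.
- The last term of (7) raises each radius by $K\varepsilon^2(1+o(1))$, because $\tau=s+\varepsilon(c_j+U_j)$ satisfies $1/\tau=\beta+o(1)$. Through $V_5$, it contributes $5\lambda K+o(1)=4\kappa+o(1)$.
- By (6), the identity $\sum_jm_{jk}\mathrm e^{2\pi\mathrm ij/5}=0$, and the central symmetry of $\Psi$,
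$$\frac{X_k}\varepsilon=\mathrm i\sum_jm_{jk}\mathrm e^{2\pi\mathrm ij/5}(c_j+U_j)+o(1),$$
$$\frac{z_k+z_{k+3}}\varepsilon=\mathrm i\mathrm e^{\mathrm i(\alpha+\pi k/3)}(W_k-W_{k+3})+o(1).$$
Substitution in (4) gives the remaining term.

For small $b$, the main term of (8) is a uniformly convex quadratic in $(U,W)$ with a bounded minimizer. Hence $V$ has a local minimum in $y$ whose coordinates $(U,W)$ approach this minimizer. By uniqueness, that local minimum is $y^*$. Derivatives of a minimum value are partial derivatives at the minimizer. Therefore $(f-V_*)/\varepsilon^2$ differs by $o(1)$ from the minimum of the main term.

To compute that minimum, put $\psi=\beta-\alpha$. At $U=0$, the coefficient of $-bW_k$ is
$$\tfrac54\cos(2\pi k/3)\cos(\psi-\pi k/3)=\tfrac58\bigl[\cos(\psi+\pi k/3)+(-1)^k\cos\psi\bigr].$$
The two terms in brackets are orthogonal eigenvectors of the Hessian of $q(0,\cdot)$. Their eigenvalues are $1/2$ and $2$, and their squared norms are $3$ and $6\cos^2\psi$. Minimizing over $W$ thus gives
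$$4\kappa-\tfrac12b^2\cdot\tfrac{25}{64}(6+3\cos^2\psi)=\kappa(1+\sin^2\psi).$$
Eliminating $U$ changes the Hessian in $W$ by $O(b^2)$, so it changes this value by $O(b^4)$ in $C^1$.

Fix $b$ small, then take $\beta_0$ large and $\eta$ small. For $\beta\ge\beta_0$ we obtain
$$f-V_*=E\,(1+\sin^2\psi+\zeta),\qquad E=\kappa\eta^2\mathrm e^{-\beta/2},\tag{9}$$
with $|\zeta|,|\zeta_\beta|,|\zeta_\alpha|\le1/100$.

*Step 4: the trajectories.* By (9), $f_\beta+f_\alpha<0$. Hence $\mathcal S_\eta$ has no equilibria with $\beta_0\le\beta<\infty$.

On the lines $\psi=\pm\pi/4$ we have $\pm f_\beta\ge E/5$ and $|f_\alpha|\le2E$. Since $f_s=-\beta^2f_\beta$, inequality (3) gives on these lines
$$\dot\beta=-\tfrac15\beta^4f_\beta\,(1+O(\eta)),\qquad|\dot\alpha|\le C\beta^2|f_\beta| .$$
For large $\beta_0$, it follows that $\pm\dot\psi<0$ there. Consider the nonempty open subset
$$\mathcal O=\bigl\{|\beta-\alpha|<\pi/4,\ \ \beta>\beta_0,\ \ f-V_*<\tfrac12\kappa\eta^2\mathrm e^{-\beta_0/2}\bigr\}$$
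of $\mathcal S_\eta$. Trajectories cannot leave it through $\psi=\pm\pi/4$. They cannot reach $\beta=\beta_0$, by (9) and the decrease of $f$. Nor can $\beta$ blow up in finite time, since $\dot\alpha$ is bounded. Thus $\mathcal O$ is forward invariant.

Limit points are equilibria, so $\beta\to\infty$ along every trajectory in $\mathcal O$. Consequently $\alpha\to\infty$, and every $\varphi_k\to\infty$. Moreover, $y-y^*\to0$ by (3), and the $u$-component of $y^*$ is $O(\varepsilon)$. Hence $x_j\to\mathrm e^{2\pi\mathrm ij/5}$. The preimage of $\mathcal O$ under the retraction of Lemma 2 is the required open set. ◆

### 3.4 Convergence for almost all weights

We now fix the manifold and the connected graph, and let the weights vary. The first result holds in every dimension.

**Theorem 6.** *Let $\mathcal M\subset\mathbb R^m$ be a smooth closed manifold. For Lebesgue almost every $a$, each $\ell_e$ is constant on every connected set of equilibria of (1). In particular, the distance between any two neighbours converges along every trajectory.*

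*Proof.* In a chart $(\xi_1,\dots,\xi_n)$ of $\mathcal M^N$, put $F_\nu(\xi,a)=\sum_ea_e\,\partial_\nu\ell_e$, and let $\Sigma=\{(\xi,a):F=0\}$. For $J\subset\{1,\dots,n\}$, let $S_J$ be the manifold on which the $F_\nu$, $\nu\in J$, vanish and have independent differentials.

Given a point of $\Sigma$, choose $J$ so that the $dF_\nu$, $\nu\in J$, form a basis for the span of all $dF_\nu$ at that point. The point lies in $S_J$, and every $dF_\nu$ vanishes on the tangent space of $S_J$ there. Hence so does the two-form
$$\sum_eda_e\wedge d\ell_e=d\Bigl(\sum_\nu F_\nu\,d\xi_\nu\Bigr)=\sum_\nu dF_\nu\wedge d\xi_\nu .$$
The image of this tangent space under $d(a,\ell)$ is therefore isotropic in the symplectic space $\mathbb R^{2|\mathcal E|}$. Its dimension is at most $|\mathcal E|$. For each edge $e$, the point is thus critical for the map $(a,\ell_e):S_J\to\mathbb R^{|\mathcal E|+1}$.

By Sard's theorem, the image of $\Sigma$ under $(a,\ell_e)$ is null. Finitely many charts cover $\mathcal M^N$. By Fubini's theorem, for almost every $a$, the values of $\ell_e$ at equilibria form a null subset of $\mathbb R$. Such a set contains no interval. ■

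On a plane curve, the positions converge as well.

**Theorem 7.** *Let $\mathcal M\subset\mathbb R^2$ be a smooth closed curve that contains no arc of a circle centred at a point of $\mathcal M$. For Lebesgue almost every $a$, every trajectory of (1) converges.*

Convexity is not required. The hypothesis holds for all curves $C^2$-close to the circle, since their centres of curvature are near the origin. It thus covers the ovals of Examples 3 and 5.

*Proof.* Use arc length coordinates $s_i$, and fix a countable dense set $\mathcal Q\subset\mathcal M$. For an edge $e=\{i,j\}$ with $i<j$, put $g_e=\partial_i\ell_e$. At a given configuration, call $e$

- *regular* if $\partial_i\ell_e\neq0$ and $\partial_j\ell_e\ne0$;
- *singular* if $(s_i,s_j)$ is a degenerate critical point of $\ell_e$.

At a singular edge, either the two agents coincide or both tangents are perpendicular to the chord. In the plane, this makes the tangents parallel, so $\partial_i\partial_j\ell_e=\pm1$. The $2\times2$ Hessian of $\ell_e$ therefore has rank one and no zero entry. In other words,
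$$\operatorname{Hess}\ell_e=\gamma_e\,dg_e^2,\qquad\gamma_e\ne0,\quad\partial_ig_e\ne0,\quad\partial_jg_e\ne0.\tag{10}$$

*Claim 1. For $a$ as in Theorem 6, every continuum $\Omega$ of equilibria contains a point at which $x_1\in\mathcal Q$ and every edge is regular or singular.*

No agent is constant on any subcontinuum of $\Omega$. Otherwise, since the graph is connected, some constant agent would have a nonconstant neighbour. By Theorem 6, that neighbour would sweep a circular arc centred on $\mathcal M$.

Choose a point of $\Omega$ at which as many of the derivatives $\partial_i\ell_e$ as possible are nonzero. On a small subcontinuum $\Omega'$ through this point, these derivatives remain nonzero. By maximality, the others vanish identically on $\Omega'$.

Suppose that exactly one derivative of some $\ell_e$ vanishes, say $\partial_i\ell_e=0\ne\partial_j\ell_e$. After shrinking $\Omega'$, the level set of $\ell_e$ containing it is a graph $s_j=h(s_i)$. We have $h'=0$ on the interval swept by $s_i$. Then $s_j$ is constant, which is impossible.

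If both derivatives vanish, then $(s_i,s_j)$ sweeps a continuum of critical points of $\ell_e$. None of them is isolated, so the edge is singular. Finally, $x_1$ sweeps an arc, and this arc meets $\mathcal Q$. This proves Claim 1.

*Claim 2. For almost every $a$, the Hessian of $V$ has corank at most one at each equilibrium where $x_1\in\mathcal Q$ and every edge is regular or singular.*

By countability, we may fix the position $x_1=\bar x\in\mathcal Q$, the set $\mathcal E_0$ of singular edges, and the set $\mathcal E_1$ of regular edges. Choose a maximal forest $\mathcal F\subset\mathcal E_0$. Let $Z$ be the set of configurations such that

- $x_1=\bar x$, and $g_e=0$ for $e\in\mathcal F$;
- both partial derivatives of each $g_e$, $e\in\mathcal F$, and of each $\ell_e$, $e\in\mathcal E_1$, are nonzero.

By (10), $Z$ contains all the equilibria under consideration. Since $\mathcal F$ is a forest, $ds_1$ and the $dg_e$, $e\in\mathcal F$, are independent. Thus $Z$ is a manifold.

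Consider a tangent vector to $Z$ annihilated by all $d\ell_e$, $e\in\mathcal E_1$. Its first component is zero. This propagates along the connected spanning graph $\mathcal F\cup\mathcal E_1$, so the vector vanishes. Hence $(\ell_e)_{e\in\mathcal E_1}$ is an immersion of $Z$.

Almost every linear function restricts to a Morse function on an immersed manifold (Guillemin and Pollack, 1974, §1.7). For almost every choice of weights on $\mathcal E_1$, the function $V_1=\sum_{e\in\mathcal E_1}a_e\ell_e$ is therefore Morse on $Z$. If $\mathcal E_1$ is empty, then $Z$ is discrete and this is automatic. Fix such weights.

At the configurations in question, $dV=dV_1$. Thus the equilibria among them do not depend on the weights on $\mathcal E_0$. They are critical points of $V_1|_Z$, so there are countably many. At each of them,
$$\operatorname{Hess}V=\operatorname{Hess}V_1+\sum_{e\in\mathcal E_0}a_e\gamma_e\,dg_e^2 .$$
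Since $dV_1=0$ on the full tangent space, the restriction of $\operatorname{Hess}V_1$ to $TZ$ is the Hessian of $V_1|_Z$. It is nondegenerate.

The determinant of $\operatorname{Hess}V$ on the hyperplane $\{ds_1=0\}$ is a polynomial in $(a_e)_{e\in\mathcal E_0}$. Use linear coordinates on this hyperplane that include the $dg_e$, $e\in\mathcal F$. The coefficient of $\prod_{e\in\mathcal F}a_e$ is then
$$\Bigl(\prod_{e\in\mathcal F}\gamma_e\Bigr)\det\bigl(\operatorname{Hess}V_1|_{TZ}\bigr)\ne0 .$$
For almost all weights on $\mathcal E_0$, none of these countably many polynomials vanishes, and the Hessians have rank at least $N-1$. The exceptional set of weights is measurable, being the projection of a locally closed set. Fubini's theorem now proves Claim 2.

Take $a$ satisfying both claims. If a limit set were a continuum, it would contain a point of corank at most one, contradicting Proposition 1. ■

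**Remark 8.** Generic weights do not ensure convergence on surfaces or on curves in $\mathbb R^4$. It suffices to consider two agents, since their single weight only rescales time.

For surfaces, take a smooth planar function with a bounded nonconvergent gradient descent trajectory (Palis and de Melo, 1982). Transfer it by a conformal chart to a small disc in $S^2$, and extend it to a smooth even function $h$. For small $\eta>0$, the surface with radial function $1+\eta h$ is strictly convex. Antipodal agents on it remain antipodal, and their direction moves along a positive multiple of $-\operatorname{grad}h$. It need not converge.

For curves, use $G,H,p$ from Example 3. Put $h=-12\eta H$, and define $R>0$ by $R^2+h^2=1+2\eta(G-6H)$. Join the arcs $(R(s)\mathrm e^{\mathrm is},h(s))$ and $(0,\mathrm e^{\mathrm i\alpha})$ into a smooth closed curve in $\mathbb C^2$, and place one agent on each arc. Then $V=1+\eta(G+pH)$, and the metric in $(s,\alpha)$ is Euclidean up to $O(\eta)$. The argument of Example 3 applies with $f=V+3$.

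## 4 Conclusions

Convergence of the homogeneous Kuramoto model does not survive all small smooth deformations of the circle, even for almost every initial condition. Convexity does not restore it, but a generic choice of weights does. We do not know whether the condition on circular arcs in Theorem 7 can be removed, whether the theorem extends to curves in $\mathbb R^3$, or how few agents suffice for perpetual rotation.
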